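# Reweighted Spline Functions and the Hermite–Birkhoff Problem in $L_p$

Claude

*Autonomous unpublished manuscript*

Kimeldorf and Wahba gave a formula, linear in the data, for the function which minimizes $\int(Lu)^2$ under finitely many linear constraints, where $L$ is a differential operator of order $m$. We show that, for each $1\le p\le\infty$ and each poised Hermite–Birkhoff problem, the same formula with a weight inserted in the kernel minimizes $\|Lu\|_p$ to within the factor $(2m)^{|1-2/p|}$. For $1<p<\infty$ the factor can be replaced by $C_p(m\log^5 2m)^{|1/2-1/p|}$. These bounds are independent of the data points and of the coefficients of $L$. In the worst case they are optimal among all linear methods, up to a factor 2 when $p=1,\infty$, and up to $C_p$ and the logarithm otherwise. The weight comes from a fixed point theorem and does not depend on the data values. Smoothing and general functionals are also treated, with bounds depending on how many of the functionals overlap.

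## 1. Introduction

Let $L=\sum_{j=0}^m b_jD^j$, $m\ge1$, have continuous coefficients on $[0,1]$, with $b_m$ nowhere zero. The Tchebycheffian operators

$$L=D\frac1{a_1}D\frac1{a_2}\cdots D\frac1{a_m},\qquad 0<a_i\in C^i,\tag{1.1}$$

are of this kind. Fix $1\le p\le\infty$, and let $N_1,\dots,N_n$ be linear functionals on

$$\mathscr W_p=\{u: D^{m-1}u\text{ is absolutely continuous and }Lu\in L_p\}.$$

We wish to make $\|Lu\|_p$ small subject to $N_iu=y_i$, $i=1,\dots,n$. The main case is the Hermite–Birkhoff problem

$$N_iu=u^{(m_i)}(t_i),\qquad 0\le m_i<m,\tag{1.2}$$

in which a derivative may be prescribed at a point where lower derivatives are not. The problem is *poised* if no nonzero solution of $Lu=0$ has zero data.

For $p=2$, Kimeldorf and Wahba [12, Theorems 3.1 and 5.2] solved this problem and the associated smoothing problem by one linear system built from a reproducing kernel. For $p\ne2$ the minimizers are described by duality (see [6, 20, 21]), but in general they depend nonlinearly on the data. We ask how much must be given up in order to keep the linear formula.

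Two kinds of answer are known. The first concerns function values. For $L=D^m$, linear methods which lose a factor independent of the points arise from the work of Favard [4] and de Boor [1]; see also Shvartsman [18] and, in several variables, [3, 5]. Shadrin's theorem [17] implies that the ordinary spline is such a method. Keryan and Passenbrunner [11] have related bounds for Tchebycheffian splines, with constants depending on the operator. These results do not cover data with gaps in the orders of the derivatives. The second answer applies to arbitrary functionals: Lewis's projection theorem [13] gives the factor $n^{|1/2-1/p|}$, which grows with the number of data.

Put

$$\frac1p+\frac1q=1,\qquad\theta=\frac1p-\frac1q,$$

and define

$$\kappa_1(d)=\kappa_\infty(d)=2d,\qquad \kappa_p(d)=\min\bigl\{(2d)^{|\theta|},\ C_p(d\log^5 2d)^{|\theta|/2}\bigr\}\quad(1<p<\infty),\tag{1.3}$$

where $C_p$ is a sufficiently large constant depending only on $p$. Our main result, Theorem 4.1, says that for a poised problem the formula of [12], with a reweighted kernel, loses at most the factor $\kappa_p(m+r)$. Here $r$ is the largest number of functionals whose supporting intervals overlap, and $r=0$ for (1.2). To our knowledge no bound depending only on $m$ and $p$ was previously known for (1.2) when $p\neq2$. At $p=2$ the weight and the factor both equal 1, and we recover the theorems of [12]. We prove that the weight exists, but we give no algorithm for finding it.

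Section 2 sets up the weighted formula and reduces the problem to a projection onto a space of small "width." Section 3 contains the estimates for such projections. In Section 4 we choose the weight and prove the main theorem, for interpolation and smoothing together. Section 5 treats the approximation of linear functionals. Section 6 gives lower bounds for all linear methods, and shows that the unweighted spline can lose an arbitrarily large factor for every $p\ne2$, even when $L=D^2$.

## 2. The Weighted Kernel Structure

Let $\boldsymbol\omega=(\omega_1,\dots,\omega_m)'$ be a basis for the solutions of $Lu=0$. Let $GF=\int G(\cdot,t)F(t)\,dt$ be the solution of $Lu=F$ with zero initial values at $0$. Each $u\in\mathscr W_p$ can be written uniquely as $\boldsymbol\omega'\boldsymbol\alpha+GLu$.

A functional $N$ is *carried by* $[s,t]\subset[0,1]$ if

$$Nu=\sum_{j<m}c_ju^{(j)}(s)+\int_s^t g\,Lu,\qquad g\in L_q.\tag{2.1}$$

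The functionals (1.2) are carried by points. For $p<\infty$ every continuous functional is carried by $[0,1]$.

Let $N_i$ be carried by $[s_i,t_i]$, and define the *overlap*

$$r=\max_x\#\{i:s_i\le x<t_i\}.$$

Fix $0\le k\le n$. Given $\mathbf y\in\mathbb R^n$, call $u\in\mathscr W_p$ *admissible* if $N_iu=y_i$ for $i\le k$. The quantity to be minimized over admissible $u$ is

$$\Phi_p(u)=\Bigl(\int_0^1|Lu|^p+\sum_{i>k}|N_iu-y_i|^p\Bigr)^{1/p},\tag{2.2}$$

with the usual maximum when $p=\infty$. Interpolation is the case $k=n$. Smoothing parameters can be absorbed into the $N_i$ and $y_i$. We assume throughout that

(i) the $m\times n$ matrix $T=[N_j\omega_i]$ has rank $m$, and

(ii) $N_1,\dots,N_k$ are linearly independent.

To write (2.2) as a single integral, insert into $[0,1]$ a unit interval $U_i$ at $s_i$ for each $i>k$. Call the resulting interval $\Omega$. Define $g_i\in L_q[0,1]$ by $N_iGF=\int g_iF$. Extend $g_i$ to a function $\gamma_i$ on $\Omega$ which is 1 on $U_i$ (if $i>k$) and 0 on the other inserted intervals.

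For admissible $u=\boldsymbol\omega'\boldsymbol\alpha+GLu$, let $F_u$ equal $Lu$ on the pieces of $[0,1]$ and $y_i-N_iu$ on $U_i$. Then

$$\Phi_p(u)=\|F_u\|_p,\qquad T'\boldsymbol\alpha+\int_\Omega\boldsymbol\gamma F_u=\mathbf y.\tag{2.3}$$

Put

$$S=\{\boldsymbol\gamma'\mathbf c:T\mathbf c=0\}\subset L_q(\Omega).$$

A *weight* is a positive measurable function $w$ on $\Omega$, equal to a constant $w_i$ on each $U_i$, such that every $w\gamma_i$ is in $L_p$. Let $R_w$ be the projection of $L_p(\Omega)$ onto $wS$ whose kernel is the annihilator of $S$. Set

$$\xi_i=G(wg_i),\qquad M=\int_\Omega w\boldsymbol\gamma\boldsymbol\gamma'=[N_i\xi_j]+\operatorname{diag}(0,\dots,0,w_{k+1},\dots,w_n).$$

For bounded $w$ we have $\xi_i(s)=N_iK_w(s,\cdot)$, where

$$K_w(s,t)=\int_0^1G(s,x)G(t,x)w(x)\,dx.$$

For $w=1$ this is the kernel $K_1$ of [12]. The next lemma is essentially the solution given there, with a weight.

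**Lemma 2.1.** *The system*

$$M\boldsymbol\beta+T'\boldsymbol\alpha=\mathbf y,\qquad T\boldsymbol\beta=0\tag{2.4}$$

*has a unique solution. The function $\hat u_w=\boldsymbol\omega'\boldsymbol\alpha+\boldsymbol\xi'\boldsymbol\beta$ is the unique admissible minimizer of $\int F_u^2/w$, and*

$$F_{\hat u_w}=R_wF_u\quad\text{for every admissible }u.\tag{2.5}$$

*Proof.* If $\mathbf y=0$, then (2.4) gives $\boldsymbol\beta'M\boldsymbol\beta=0$, so $\boldsymbol\gamma'\boldsymbol\beta=0$. Hence $\beta_i=0$ for $i>k$ and $\sum\beta_iN_i=0$. By (ii) and (i), $\boldsymbol\beta=0$ and $\boldsymbol\alpha=0$. Thus (2.4) is nonsingular.

For general $\mathbf y$, (2.4) says that $\hat u_w$ is admissible and that $F_{\hat u_w}=w\boldsymbol\gamma'\boldsymbol\beta\in wS$. By (2.3), $F_u-F_{\hat u_w}$ annihilates $S$. This proves (2.5). The minimum property follows from the Pythagorean theorem, and uniqueness holds because $F_u$ determines $u$ by (i). ∎

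When $M$ is invertible the solution takes the form given in [12]:

$$\hat u_w=\boldsymbol\omega'(TM^{-1}T')^{-1}TM^{-1}\mathbf y+\boldsymbol\xi'M^{-1}[I-T'(TM^{-1}T')^{-1}TM^{-1}]\mathbf y.$$

We say that a finite-dimensional space of functions on an interval has *width at most $d$* if, for every point $z$, its elements supported on one side of $z$ or the other span a subspace of codimension at most $d$. This is the continuous form of the trellis-width of a linear code [10], with the order of the coordinates fixed. Width is unchanged by multiplication by a positive function and by an increasing change of variable.

**Lemma 2.2.** *The space $S$ has width at most $m+r$ if $k=n$, and at most $m+r+1$ in general.*

*Proof.* Let $z\in\Omega$ correspond to $x\in[0,1]$. Call $i$ exceptional if $s_i\le x<t_i$ or if $z$ is interior to $U_i$. There are at most $r+1$ exceptional indices, and at most $r$ if $k=n$.

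Call a nonexceptional index *left* if $t_i\le x$ and $U_i$, when present, lies to the left of $z$. Call the others *right*. For a right index, $s_i\ge x$ and $U_i$, when present, lies to the right of $z$. Write $\mathbf c^-$ and $\mathbf c^+$ for the left and right parts of a vector $\mathbf c$.

On the null space of $T$ impose the conditions $c_i=0$ for exceptional $i$, together with the $m$ conditions $T\mathbf c^-=0$. Then $T\mathbf c^+=0$ also, so both $\boldsymbol\gamma'\mathbf c^\pm$ belong to $S$.

If $F$ vanishes on $[0,x]$, then $N_iGF=0$ for each left index. Hence $\boldsymbol\gamma'\mathbf c^-$ vanishes to the right of $z$. If $F$ vanishes on $[x,1]$, then $GF$ and its first $m-1$ derivatives agree there with those of some $\boldsymbol\omega'\boldsymbol\alpha$. Therefore $\sum c_i^+N_iGF=\boldsymbol\alpha'T\mathbf c^+=0$, and $\boldsymbol\gamma'\mathbf c^+$ vanishes to the left of $z$. ∎

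## 3. Projections of Small Width

In this section $\Pi$ is the orthogonal projection of $L_2[0,1]$ onto a space of dimension at most $n$ and width at most $d$, where $d\ge1$. Its kernel $\Pi(s,t)$ is formed from a fixed orthonormal basis. The symbol $1_X$ denotes both an indicator function and multiplication by it.

For each $x$, the block $1_{(0,x)}\Pi1_{(x,1)}$ has rank at most $d$, since basis functions supported on one side of $x$ contribute nothing to it. Its norm is at most $\frac12$, since it is also a block of $\Pi-\frac12$.

**Lemma 3.1.** *With $\delta=2^{-16n^2-3}$,*

$$\int_0^1\!\!\int_0^1|\Pi(s,t)|\,ds\,dt\le2d-\delta.$$

*Proof.* The integral equals $4\int_0^1A(x)\,dx$, where

$$A(x)=\int_0^{\min(x,1-x)}|\Pi(x-y,x+y)|\,dy.$$

Fix $x$. Restrict the range of $\Pi$ to $(0,x)$ and to $(x,1)$, and choose orthonormal bases $\{\phi_j\}$ and $\{\psi_j\}$ of the two restrictions in which the block at $x$ is diagonal. Expanding the original basis in these gives

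$$\Pi(s,t)=\sum_{j\le d}\sigma_j\phi_j(s)\psi_j(t),\qquad0\le\sigma_j\le\tfrac12,$$

whenever $s<x<t$ and both points avoid a certain null subset of $[0,1]$. We may therefore put $s=x-y$, $t=x+y$. The Schwarz inequality gives $A(x)\le d/2$, which proves the bound $2d$.

To gain $\delta$, use $\Pi(s,t)^2\le\Pi(s,s)\Pi(t,t)$. For $x\le\frac12$ this gives $A(x)^2\le n\int_x^{2x}\Pi(t,t)\,dt$, whence

$$\int_0^{1/2}A(x)^2\,\frac{dx}x\le n^2\log2.$$

In the measure $dx/x$, the interval $(\delta,\frac12)$ has size $(16n^2+2)\log2$, and its subset where $A>\frac14$ has size at most $16n^2\log2$. So $A\le\frac14$ on a set of Lebesgue measure at least $\delta$, and the lemma follows. ∎

For Hankel operators, the bound of an impulse response in $L_1$ by the sum of the singular values is classical [7]. The proof above applies that device at every point $x$.

Lemma 3.1 suffices for the bound $(2d)^{|\theta|}$. The rest of this section is needed only for the second bound in (1.3).

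A *Whitney pair* is an ordered pair $(I,J)$ of dyadic subintervals of $[0,1]$, of equal length, which do not touch but whose parents do. The squares $I\times J$ tile the unit square up to a null set, and each $I$ has at most three partners. Let $n_{IJ}(\eta)$ be the number of singular values of $1_I\Pi1_J$ exceeding $\eta$. The letter $C$ denotes a constant which in this section depends only on its subscripts.

**Lemma 3.2.** *For $0<\eta\le\frac12$,*

$$\sum_{(I,J)}|J|\,n_{IJ}(\eta)\le Cd\log^2(1/\eta).$$

*Proof.* By symmetry we may take $I$ to the left of $J$. Put

$$P_{x,h}=1_{(0,x)}\Pi1_{(x+h,\infty)}\Pi1_{(0,x)},\qquad\Delta(x,h)=\log\det(1+4\eta^{-2}P_{x,h}).$$

Both decrease with $h$, and $0\le\Delta\le d\log(1+4\eta^{-2})$. Let $\tau$ be the least integer with $2^\tau\ge\eta^{-2}$.

Let $|I|=2h$, and let $x$ lie in the interval of length $h$ immediately to the right of $I$. Write $P=P_{x,h}$ and $\tilde P=P_{x,2^\tau h}$. The eigenvalues of $1+4\eta^{-2}P$ relative to $1+4\eta^{-2}\tilde P$ are at least 1, and their product is $\exp(\Delta(x,h)-\Delta(x,2^\tau h))$. Discarding those which exceed 2, we find that

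$$\langle Pf,f\rangle\le2\langle\tilde Pf,f\rangle+\tfrac14\eta^2\|f\|^2$$

on a subspace of codimension at most $(\Delta(x,h)-\Delta(x,2^\tau h))/\log2$. Also $\langle\tilde Pf,f\rangle\le\frac14\eta^2\|f\|^2$ on a subspace of $L_2(I)$ of codimension at most $4\eta^{-2}\operatorname{tr}(1_I\tilde P1_I)$.

On the intersection of these subspaces, $\|1_J\Pi f\|^2\le\langle Pf,f\rangle\le\frac34\eta^2\|f\|^2$. Hence

$$n_{IJ}(\eta)\le\frac{\Delta(x,h)-\Delta(x,2^\tau h)}{\log2}+\frac4{\eta^2}\int_I\int_{t>s+2^\tau h}\Pi(s,t)^2\,dt\,ds.$$

Integrate in $x$ and sum over the pairs. The first terms telescope in $h$ and contribute at most $C\tau d\log(1+4\eta^{-2})$. In the second terms the sum over $h$ is geometric, and they contribute at most

$$C\iint_{s<t}(t-s)\Pi(s,t)^2\,ds\,dt=C\int_0^1\operatorname{tr}P_{x,0}\,dx\le Cd.\qquad∎$$

**Lemma 3.3.** *Let $\mathbf a:[0,1]\to\mathbb R^\ell$ be measurable, with $|\mathbf a|^2\le\ell$, and let $0<\varepsilon<1$. For dyadic $J$ put*

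$$A_J=\ell^{-1}\mathrm{Id}+\frac1{|J|}\int_J\mathbf a\mathbf a'.$$

*Then, for $t$ outside a set of measure at most $\varepsilon$,*

$$\sup_{J\ni t}\mathbf a(t)'A_J^{-1}\mathbf a(t)\le C_\varepsilon\,\ell\log^32\ell.$$

*Proof.* The $A_J$ form a matrix martingale $A_k$, with limit $A_\infty=\ell^{-1}\mathrm{Id}+\mathbf a\mathbf a'$ and eigenvalues in $[\ell^{-1},\ell+1]$. Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first $k>\sigma_j$ at which $A_k\ge\frac12A_{\sigma_j}$ fails, or $\infty$ if there is none. Write $B_j=A_{\sigma_j}$.

For $i<j$ let $\delta_{ij}=\sum(x-1-\log x)\ge0$, summed over the eigenvalues $x$ of $B_i^{-1}B_j$. By optional stopping, $\mathbb E\operatorname{tr}B_i^{-1}B_j=\ell$, so

$$\mathbb E\delta_{ij}=\mathbb E\log\det B_i-\mathbb E\log\det B_j.$$

Thus the sum of $\mathbb E\delta_{ij}$ over any nonoverlapping intervals $(i,j)$ is at most $\Theta=\ell\log(\ell^2+\ell)$.

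If $\sigma_{j+1}<\infty$, then $\delta_{j,j+1}\ge\log2-\frac12>\frac16$. Let $v$ be the least positive integer with $2^v\ge12\Theta/\varepsilon$. Then $\sigma_{2^v}=\infty$ outside a set of measure at most $\varepsilon/2$. Outside that set, each $A_k^{-1}$ is at most $2B_j^{-1}$ for some $j<2^v$.

We now use the chaining argument of Rademacher and Menshov. Put

$$Z_{ij}=B_j^{-1/2}\bigl(\mathrm{Id}-(1+1/v)B_j^{1/2}B_i^{-1}B_j^{1/2}\bigr)_+B_j^{-1/2},$$

so that $Z_{ij}\ge0$ and

$$B_j^{-1}\le(1+1/v)B_i^{-1}+Z_{ij}.\tag{3.1}$$

For $x>0$ we have $(1-(1+1/v)x)_+\le4v(x-1-\log x)$. Indeed, if the left side is positive then $1-x>1/(v+1)$, and $x-1-\log x\ge\frac12(1-x)^2$. Since $Z_{ij}$ is determined at time $\sigma_j$, it follows that

$$\mathbb E\,\mathbf a'Z_{ij}\mathbf a\le\mathbb E\operatorname{tr}Z_{ij}A_\infty=\mathbb E\operatorname{tr}Z_{ij}B_j\le4v\,\mathbb E\delta_{ij}.$$

Each $j<2^v$ is reached from 0 in at most $v$ steps along dyadic subintervals of $[0,2^v]$ with integer endpoints. These subintervals have $v$ possible lengths. Iterating (3.1), we obtain

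$$\mathbb E\max_{j<2^v}\mathbf a'B_j^{-1}\mathbf a\le e(\ell+4v^2\Theta)\le C_\varepsilon\,\ell\log^32\ell.$$

Markov's inequality completes the proof. ∎

**Lemma 3.4.** *For $1<p<\infty$ and $0<\varepsilon<1$ there is a set $X\subset[0,1]$ of measure at least $1-\varepsilon$ such that*

$$\|1_X\Pi1_X\|_{L_p\to L_p}\le C_{p,\varepsilon}(d\log^52d)^{|\theta|/2}.$$

*Proof.* The singular value decompositions of the Whitney blocks give

$$\Pi(s,t)=\sum_i\sigma_ie_i(s)f_i(t)\quad\text{a.e.},\qquad0<\sigma_i\le1,$$

where $e_i$ and $f_i$ are unit vectors in $L_2$ supported by the intervals of a Whitney pair $(I_i,J_i)$. Put $\eta=(2d)^{-2}$, and call $i$ *large* if $\sigma_i>\eta$. There are finitely many large indices, because $\sum\sigma_i^2\le n$. Let $\Pi_0$ be the sum of the other terms. By Lemma 3.2,

$$\sum_{\text{large}}|J_i|\le Cd\log^22d,\qquad\iint|\Pi_0|\le\sum_{j\ge0}2^{-j}\eta\,Cd\log^2(2^{j+1}/\eta)\le C.$$

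Hence there are a positive integer $\ell\le C_\varepsilon d\log^22d$ and a set $Y$ of measure at least $1-\varepsilon/2$ such that, for $t\in Y$,

$$\int|\Pi_0(s,t)|\,ds\le C_\varepsilon,\qquad\sum_{\text{large}}\bigl(1_{J_i}(t)+|J_i|f_i(t)^2\bigr)\le\ell.$$

Fix an ordering of the large indices in which $|J_i|$ is nonincreasing. For $t\in Y$ let $\mathbf a(t)\in\mathbb R^\ell$ list, in this order, the numbers $|J_i|^{1/2}f_i(t)$ with $t\in J_i$, followed by zeros. Put $\mathbf a=0$ off $Y$.

Let $J$ be dyadic, and let $3J$ be its concentric triple. The large indices with $J_i\supseteq J$ occupy the same coordinates of $\mathbf a(t)$ for all $t\in J\cap Y$. If instead $J_i\subsetneq J$, then $I_i\subset3J$. Since $\|e_i\|_1\le|J_i|^{1/2}$, every $b\in L_2$ supported by $J\cap Y$ satisfies

$$\int_{[0,1]\setminus3J}|\Pi b|\le\sqrt\ell\,\Bigl|\int\mathbf ab\Bigr|+C_\varepsilon\|b\|_1.\tag{3.2}$$

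By Lemma 3.3 there is a set $X\subset Y$ of measure at least $1-\varepsilon$ such that

$$|A_J^{-1/2}\mathbf a(t)|\le K\quad(t\in J\cap X),\qquad1\le K^2\le C_\varepsilon d\log^52d.$$

We claim that, for $f\in L_2$ supported by $X$ and for $\lambda>0$,

$$|\{|\Pi f|>\lambda\}|\le C_\varepsilon K\|f\|_1/\lambda.\tag{3.3}$$

The argument is modeled on the decomposition of Nazarov, Oberlin and Thiele [14]. We may assume $\|f\|_1\le\lambda/K$. Take the maximal dyadic intervals $J$ on which the mean $\mu_J$ of $|f|$ exceeds $\lambda/K$. Then $K\mu_J\le2\lambda$ and $\sum|J|\le K\|f\|_1/\lambda$. Put

$$\mathbf z_J=\frac1{|J|}\int_J\mathbf af,\qquad g_J=1_J\,\mathbf a'A_J^{-1}\mathbf z_J,\qquad b_J=1_Jf-g_J.$$

Since $|A_J^{-1/2}\mathbf z_J|\le K\mu_J$, we have

$$\|g_J\|_2^2\le|J|(K\mu_J)^2,\qquad\Bigl|\int\mathbf ab_J\Bigr|=\frac{|J|}{\ell}\,|A_J^{-1}\mathbf z_J|\le\frac{|J|K\mu_J}{\sqrt\ell}.$$

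In particular $\|b_J\|_1\le2|J|K\mu_J$. By (3.2), the integral of $|\Pi\sum b_J|$ outside $\bigcup3J$ is at most $C_\varepsilon K\|f\|_1$. The remainder $g=f-\sum b_J$ satisfies $\|\Pi g\|_2^2\le\|g\|_2^2\le5K\lambda\|f\|_1$. These estimates prove (3.3).

The Marcinkiewicz interpolation theorem, applied with (3.3) and $\|\Pi\|_2\le1$, gives $\|\Pi1_X\|_p\le C_{p,\varepsilon}K^{2/p-1}$ for $1<p\le2$. Duality gives the assertion for $p>2$. ∎

## 4. The Generalized Hermite–Birkhoff and Smoothing Problems

The estimates of Section 3 hold on average, or on most of the interval. We now choose the weight so that they control the whole operator.

An analogous passage is known for electrical networks. The localization theorem of Schild, Rao and Srivastava [15] was used in [8] to construct mixtures of weighted least squares routings, and in [22] a fixed point argument produces a single such routing for each $\ell_p$. Part (a) below follows the principle of [22], with Lemma 3.1 in place of localization. Changes of density relating $L_p$ to $L_2$ go back to [9, 13].

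**Lemma 4.1.** *Suppose $S$ has width at most $d$, where $d\ge1$.*

(a) *There is a weight $w$ with $\|R_w\|_p\le(2d)^{|\theta|}$ and $\|1-R_w\|_p\le(2d+1)^{|\theta|}$.*

(b) *If $1<p<\infty$, there is a weight $w$ with $\|R_w\|_p\le C_p(d\log^52d)^{|\theta|/2}$.*

*If the $\gamma_i$ are piecewise continuous, with one-sided limits, these weights can be taken to be step functions.*

*Proof.* We may assume $S\ne0$. Let $\rho_0$ be the probability density on $\Omega$ which is constant if $\boldsymbol\gamma$ is bounded, and proportional to $1+|\boldsymbol\gamma|^q$ otherwise. Put $d\nu=\rho_0\,dt$. Let $\Psi$ be the vector obtained by multiplying a basis of $S$ by $\rho_0^{-1/q}$. Then $\Psi$ is bounded, and for some $c_0>0$,

$$\int|\mathbf c'\Psi|\,d\nu\ge c_0|\mathbf c|\quad\text{for all }\mathbf c.\tag{4.1}$$

Partition $\Omega$, up to a null set, into finitely many cells of positive measure on each of which $\Psi$ oscillates by at most $\eta$. Let each $U_i$ be a cell. In the piecewise continuous case, take the cells to be intervals. Let $E$ denote averaging over the cells with respect to $\nu$.

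For $B\ge1$ let $\mathscr D$ be the set of functions $\rho$, constant on cells, with $\rho\ge1$ and $\int\rho\,d\nu\le B$. It is convex, compact and finite-dimensional. We shall fix $B$ first and $\eta$ afterwards. The constants $C'$ below may depend on $\Psi$, $p$ and $B$, but not on $\eta$, the partition, or $\rho$.

For $\rho\in\mathscr D$ the function $w=(\rho_0\rho)^\theta$ is a weight, because $w\boldsymbol\gamma$ is a bounded multiple of $\rho_0^{1/p}$. Multiplication by $\rho_0^{-1/p}$ carries $R_w$ isometrically to the operator

$$R^\rho F=\rho^\theta\,\Psi'\Gamma^{-1}\int\Psi F\,d\nu,\qquad\Gamma=\int\rho^\theta\Psi\Psi'\,d\nu,$$

on $L_p(\nu)$. Since $\rho^{-\theta}\le\rho$, the Schwarz inequality and (4.1) give $\|\Gamma^{-1}\|\le B/c_0^2$.

Put $d\mu=\rho\,d\nu$. Multiplication by $\rho^{-1/p}$ carries $R^\rho$ isometrically to the operator on $L_p(\mu)$ with kernel

$$\Pi^\rho(s,t)=\rho(s)^{-1/q}\,\Psi(s)'\Gamma^{-1}\Psi(t)\,\rho(t)^{-1/q}.$$

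This is the orthogonal projection of $L_2(\mu)$ onto $(\rho_0\rho)^{-1/q}S$. The distribution function of $\mu/\mu(\Omega)$ is an increasing homeomorphism of $\Omega$ onto $[0,1]$. It transforms $\Pi^\rho$ into a projection to which Section 3 applies.

(a) Let $\Lambda_\rho(s)=\int|\Pi^\rho(s,t)|\,d\mu(t)$. Lemma 3.1 gives

$$\int\rho\Lambda_\rho\,d\nu\le(2d-\delta)\int\rho\,d\nu.$$

Take $\lambda=2d-\delta/2$ and $B=2\lambda/\delta$. Then the continuous map

$$\rho\mapsto1+\lambda^{-1}\rho\,E\Lambda_\rho$$

takes $\mathscr D$ into itself. By Brouwer's theorem it has a fixed point, and at that point $E\Lambda_\rho<\lambda$.

The oscillation of $\Lambda_\rho$ on a cell is at most

$$\eta\,\|\Gamma^{-1}\|\,\|\Psi\|_\infty\int\rho^{1/p}\,d\nu\le C'\eta.$$

If $\eta$ was chosen with $C'\eta\le\delta/2$, then $\Lambda_\rho\le2d$ almost everywhere. The kernel is symmetric, so $\Pi^\rho$ has norm at most $2d$ on both $L_1(\mu)$ and $L_\infty(\mu)$. On $L_2(\mu)$, both $\Pi^\rho$ and $1-\Pi^\rho$ are contractions. The Riesz–Thorin theorem gives (a).

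(b) Take $B=3$. Choose $\varepsilon>0$, depending only on $p$, with $(4\varepsilon)^{1/p}+(4\varepsilon)^{1/q}\le\frac12$. Call $(F,H)$ a *norming pair* for $\rho$ if $F$ and $H$ are unit vectors in $L_p(\nu)$ and $L_q(\nu)$, and $\int HR^\rho F\,d\nu=\|R^\rho\|$. Such pairs exist, since $R^\rho$ has finite rank and the spaces are reflexive.

By the case of equality in Hölder's inequality,

$$F=|\mathbf c'\Psi|^{q-1}\operatorname{sgn}(\mathbf c'\Psi),\qquad H=|\rho^\theta\tilde{\mathbf c}'\Psi|^{p-1}\operatorname{sgn}(\tilde{\mathbf c}'\Psi),$$

where $\|\mathbf c'\Psi\|_q=\|\rho^\theta\tilde{\mathbf c}'\Psi\|_p=1$. Since $\rho^{-\theta q}=\rho^{2-q}\le\rho$, Hölder's inequality and (4.1) give $|\mathbf c|,|\tilde{\mathbf c}|\le C'$. In particular, the set of triples $(\rho,F,H)$ is compact.

Put $h=|F|^p+|H|^q$. Since $\rho^{\theta p}=\rho^{2-p}\le\rho$, the oscillation of $h$ on a cell is at most $C'\eta\rho$. We choose $\eta$ so small that always

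$$\int|h-Eh|\,d\nu\le\varepsilon.\tag{4.2}$$

Assign to $\rho$ the convex hull of the functions $1+Eh$ arising from its norming pairs. This is a nonempty compact convex subset of $\mathscr D$, and the assignment has closed graph. By Kakutani's theorem, some $\rho$ is a convex combination of such functions arising from its own norming pairs.

For this $\rho$, Lemma 3.4 supplies a set $X$ with $\mu(\Omega\setminus X)\le3\varepsilon$ and

$$\|1_XR^\rho1_X\|\le K_0:=C_{p,\varepsilon}(d\log^52d)^{|\theta|/2}.$$

By (4.2), one of the pairs in the convex combination satisfies $\int_{\Omega\setminus X}h\,d\nu\le4\varepsilon$. Splitting this $F$ and $H$ into their parts on and off $X$, we get

$$\|R^\rho\|\le K_0+\bigl((4\varepsilon)^{1/p}+(4\varepsilon)^{1/q}\bigr)\|R^\rho\|.$$

Hence $\|R^\rho\|\le2K_0$. ∎

**Theorem 4.1.** *Let $L$ be an operator of order $m$ as in Section 1, and let $1\le p\le\infty$. Let $N_1,\dots,N_n$ be functionals of the form (2.1), with overlap $r$, satisfying (i) and (ii). Put $d=m+r$ for interpolation ($k=n$), and $d=m+r+1$ otherwise.*

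*Then there is a weight $w$, independent of $\mathbf y$, such that the function*

$$\hat u_w=\boldsymbol\omega'\boldsymbol\alpha+\boldsymbol\xi'\boldsymbol\beta$$

*given by the linear system (2.4) is admissible and satisfies*

$$\Phi_p(\hat u_w)\le\kappa_p(d)\,\inf\{\Phi_p(u):u\text{ admissible}\}\tag{4.3}$$

*for every $\mathbf y\in\mathbb R^n$. If the functionals are carried by points, $w$ can be taken to be a step function.*

*Proof.* By (2.3) and (2.5), $\Phi_p(\hat u_w)\le\|R_w\|_p\Phi_p(u)$ for every admissible $u$. Apply Lemma 2.2, and then whichever part of Lemma 4.1 gives the smaller bound. If $N_i$ is carried by the point $t_i$, then $g_i$ is continuous up to $t_i$ and zero beyond it. This gives the last assertion. ∎

**Example 4.1.** For $p=2$ we have $\theta=0$, $w=1$ and $\kappa_2(d)=1$, whatever the overlap. This gives Theorems 3.1, 5.1 and 5.2 of [12]. The positive definite matrix in their smoothing term is absorbed by applying its square root to the functionals and the data.

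**Example 4.2.** For any poised problem (1.2), every interpolant $u$ satisfies

$$\|L\hat u_w\|_p\le(2m)^{|1-2/p|}\|Lu\|_p.$$

When $L=D^m$, the function $\hat u_w$ is a piecewise polynomial of degree at most $2m-1$ and of class $C^{m-1}$. If averages of $u$ over nonoverlapping intervals are prescribed as well, then $r=1$, and $2m$ is replaced by $2m+2$.

**Example 4.3.** Take $p=\infty$ and $k=0$, and divide the functionals and data of a poised problem (1.2) by tolerances $\epsilon_i>0$. Suppose some $u$ satisfies $\|Lu\|_\infty\le1$ and $|u^{(m_i)}(t_i)-y_i|\le\epsilon_i$ for all $i$. Then $\hat u_w$ satisfies the same inequalities with their right sides multiplied by $2m+2$.

## 5. Approximation of Linear Functionals

Let $k=n$, and let $N$ be a further functional of the form (2.1). The error of a rule $\tilde N=\sum c_iN_i$ is

$$e_p(\tilde N)=\sup\{|Nu-\tilde Nu|:\|Lu\|_p\le1\}.$$

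For $p=2$ the best rule, in the sense of Sard, is obtained by applying $N$ to the interpolating spline (Schoenberg [16]; see also [12, Section 4]). For other $p$, a single reweighted spline is nearly best for all $N$ at once.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.1, with $k=n$, let $w$ be the weight of Lemma 4.1(a). Define $\hat Nu=N\hat u_w$, where $\hat u_w$ interpolates the data of $u$. Then, for every $N$ of the form (2.1) and every rule $\tilde N$,*

$$e_p(\hat N)\le(2d+1)^{|\theta|}e_p(\tilde N).$$

*Proof.* The function $v=u-\hat u_w$ has zero data, so $Nu-\hat Nu=(N-\tilde N)v$. By (2.5), $Lv=(1-R_w)Lu$. Now apply Lemma 4.1(a). ∎

## 6. Lower Bounds

A *linear method with factor $C$* for an interpolation problem is a linear map $\mathbf y\mapsto u_{\mathbf y}$ such that $u_{\mathbf y}$ interpolates $\mathbf y$, and $\|Lu_{\mathbf y}\|_p\le C\|Lu\|_p$ for every interpolant $u$ of $\mathbf y$. Such a method defines an operator $R$ on $L_p$, of norm at most $C$, by

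$$RF=Lu_{\mathbf y},\qquad y_i=N_iGF.\tag{6.1}$$

Let $C(m,p)$ be the infimum of the numbers $C$ for which every poised problem (1.2), with distinct functionals and any $L$ of order $m$, has a linear method with factor $C$. Theorem 4.1 gives $C(m,p)\le\kappa_p(m)$. The next two lower bounds are trivial for $m=1$, so we assume $m\ge2$ in their proofs.

We shall use the following standard observation. If a symmetric matrix $K$ leaves a subspace $V$ invariant, and $R_0$ is any projection with kernel $V$, then

$$\operatorname{tr}KR_0=\operatorname{tr}(K|_{V^\perp}).\tag{6.2}$$

This is seen by writing both matrices in blocks with respect to $V\oplus V^\perp$.

**Theorem 6.1.** *For $p=1$ and $p=\infty$,*

$$m\le C(m,p)\le2m.$$

*The lower bound already holds within the class of operators (1.1).*

*Proof.* We construct a finite model and then approximate it by problems (1.2). The model is akin to the use of Haar levels in the study of diamond graphs [2].

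Fix an even integer $v\ge2$. For $1\le j\le m$ divide $[0,1]$ into *cells of level $j$*, of length $v^{j-m}$. Let $\Gamma_j$ be the set of their endpoints. The cells of level 0 are the halves of the cells of level 1. For $j\ge1$, a cell of level $j$ contains $n_j=2v^{j-1}$ cells of level 0. Put $\ell=n_m$, and index $\mathbb R^\ell$ by the cells of level 0.

Let $h_j\in\mathbb R^\ell$ be $1$ on the left halves and $-1$ on the right halves of the cells of level $j$. Put $\chi_1=1$ and $\chi_j=h_1\cdots h_{j-1}$. Let $S_j$ be spanned by the vectors $\chi_j1_I$ with $I$ of level $j$. For $j\ge2$, let $W_j$ be spanned by the vectors $\chi_j1_I$ with $I$ of level $j-1$.

The vector $h_i$ has mean zero on cells of level $i$ and is constant on cells of lower level. Hence

$$S_i\perp W_j\quad(i<j),\qquad S_i\subset W_j\quad(i\ge j).$$

In particular the $S_j$ are mutually orthogonal. Let $V$ be the orthogonal complement of their sum. Writing $P(\cdot)$ for orthogonal projection, put

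$$K=\sum_{j=1}^mn_jP(S_j)-\sum_{j=2}^mn_{j-1}P(W_j).$$

This symmetric matrix leaves $V$ invariant. Its $(s,t)$ entry is $\chi_j(s)\chi_j(t)=\pm1$, where $j\ge1$ is the least level at which $s$ and $t$ share a cell. Since $\dim S_j=\ell/n_j$, equation (6.2) shows that every projection $R_0$ with kernel $V$ satisfies

$$\|R_0\|_p\ge\frac1\ell\operatorname{tr}KR_0=m-\sum_{j=2}^m\sum_{i=j}^m\frac{n_{j-1}}{n_i}\ge m-\frac{m-1}{v-1}\qquad(p=1,\infty).\tag{6.3}$$

Next we describe $V$ by repeated summation. For $f\in\mathbb R^\ell$ and an endpoint $t$ of a cell of level 0, let $X_1(t)$ be the sum of the entries of $f$ to the left of $t$. For $t\in[0,1]$, let $X_{j+1}(t)$ be the sum of $X_j(c)$ over the midpoints $c<t$ of cells of level $j$. Let $Bf$ list the values $X_j(t)$ for $t\in\Gamma_j\setminus\{0\}$ and $1\le j\le m$. There are $\dim V^\perp$ of these values.

We claim that if $X_i=0$ on $\Gamma_i$ for all $i<j$, then the increment of $X_j$ across a cell $I$ of level $j-1$ is $2^{1-j}\langle f,\chi_j1_I\rangle$. This is clear for $j=1$. Suppose it holds for $j$, and that also $X_j=0$ on $\Gamma_j$. The increment of $X_{j+1}$ across a cell of level $j$ is the value of $X_j$ at its midpoint. That value is half the difference of the increments of $X_j$ across the two halves, which proves the claim for $j+1$. It follows that $\ker B=V$.

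Now let $\varepsilon$ be small. For $j<m$ choose a smooth positive function $a_j$ which is constant near each point of $\Gamma_1$ and has integral 1 over each cell of level $j$. We require that all but $\varepsilon$ of this integral come from within distance $\varepsilon$ of the midpoint. Take $L$ as in (1.1), with $a_m=1$, and prescribe

$$u^{(m-j)}(t),\qquad t\in\Gamma_j,\quad1\le j\le m.$$

The problem is poised, since it includes all the initial values at 0.

Put $x_m=u$ and $x_j=(Dx_{j+1})/a_j$, so that $Dx_1=Lu$. Up to positive factors, the data are the values of $x_j$ on $\Gamma_j$. For $u=GF$, let $AF$ list these values, omitting those at 0.

Define $E:L_p\to\ell_p^\ell$ as follows. On a cell $[\alpha,\beta]$ of level 1 put $\zeta(t)=\int_t^\beta a_1$, and assign to its left and right halves the numbers $\int_\alpha^\beta\zeta F$ and $\int_\alpha^\beta(1-\zeta)F$. Let $Jf$ be the step function whose values are $\ell$ times the entries of $f$. As $\varepsilon\to0$, we have $EJ\to\mathrm{Id}$ and $\|E\|\|J\|\to1$.

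For $f=EF$, integration gives $x_1=X_1$ and $x_2=X_2$ on $\Gamma_1$. Also $|x_j|=O(\|F\|_1)$ uniformly in $\varepsilon$. It follows by induction on $j\ge2$ that

$$x_j(t)-X_j(t)=O(\varepsilon\|F\|_1)$$

whenever $t$ is more than $\varepsilon$ away from the midpoints of level $j-1$. For the inductive step, note that the midpoints of level $j$ lie in $\Gamma_{j-1}$, and that $X_j$ is constant near them. Thus $\|A-BE\|\to0$.

Suppose that each of these problems has a linear method with factor $C$. The operators (6.1) satisfy $AR=A$ and have rank at most $\dim V^\perp$. Let $R_0$ be a limit point of $ERJ$ as $\varepsilon\to0$. Then

$$\|R_0\|_p\le C,\qquad BR_0=B,\qquad\operatorname{rank}R_0\le\dim V^\perp.$$

The last two relations force $\ker R_0=V$ and $R_0^2=R_0$. Apply (6.3) and let $v\to\infty$. ∎

**Theorem 6.2.** *For $1<p<\infty$,*

$$\tfrac12m^{|1/2-1/p|}\le C(m,p)\le C_p(m\log^52m)^{|1/2-1/p|}.$$

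*Proof.* We embed Sobczyk's example [19]. Let $\ell$ be the power of 2 with $\ell/2<m\le\ell$. Let $K$ be the normalized Sylvester–Hadamard matrix of order $\ell$. It is symmetric and orthogonal, with trace zero and entries $\pm\ell^{-1/2}$. Let $V$ be its fixed space, which has dimension $\ell/2$.

If $R_0$ is a projection with kernel $V$, then $\operatorname{tr}KR_0=-\ell/2$ by (6.2). This trace equals both $\sum\langle R_0e_i,Ke_i\rangle$ and $\sum\langle R_0Ke_i,e_i\rangle$, where the $e_i$ are the coordinate vectors. Since $\min(\|Ke_i\|_p,\|Ke_i\|_q)=\ell^{-|\theta|/2}$, we obtain

$$\|R_0\|_p\ge\tfrac12\ell^{|\theta|/2}.\tag{6.4}$$

Let $J$ map $\ell_p^\ell$ isometrically onto the span of $\ell$ disjointly supported continuous functions, and let $E$ be a left inverse of norm 1. Choose continuous $b_0,\dots,b_{\ell/2-1}$ successively so that $L=D^m+\sum b_jD^j$ maps $1,t,\dots,t^{\ell/2-1}$ to a basis of $JV$.

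Let $t_1,t_2,\dots$ be distinct and dense in $[0,1]$. In the $n$-th problem prescribe $u^{(m-1)}(t_i)$ for $i\le n$, and $u^{(j)}(0)$ for $\ell/2\le j\le m-2$. The functions with zero data in all these problems are exactly the polynomials of degree less than $\ell/2$, and $L$ is injective on them. Since $\ker L$ is finite-dimensional, the problems are poised for large $n$.

Let $V_n$ be the set of all $Lu$ with $u$ having zero data in the $n$-th problem. By (2.3) these are closed subspaces, and they decrease with $n$. Their intersection is $JV$, because for large $n$ such a function $u$ is determined by $Lu$.

Suppose the poised problems have linear methods with factor $C$, and let $R_n$ be the operators (6.1). Then $F-R_nF\in V_n$ for every $F$. If $F\in V_n$, the data of $GF$ are interpolated by an element of $\ker L$, so $R_nF=0$.

Pass to a subsequence along which $R_nJf$ converges weakly, say to $Qf$, for every $f\in\mathbb R^\ell$. Then $Q$ vanishes on $V$, and $Jf-Qf\in JV$. Hence $R_0=EQ$ is a projection with kernel $V$ and norm at most $C$. Now (6.4) completes the proof. ∎

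Finally, the method must depend on $p$. This is in contrast with the case of function values and $L=D^m$.

**Theorem 6.3.** *Let $L=D^2$, $1\le p_1<p_2\le\infty$ and $C<\infty$. There are a poised problem (1.2) and a data vector for which no interpolant comes within the factor $C$ of $\inf\|Lu\|_p$ for both $p=p_1$ and $p=p_2$.*

*Proof.* Let $q_1,q_2$ be the conjugate exponents, and choose $q_2<s<q_1$. For large $v$, divide $[0,1]$ into one long interval and $\lceil v^{1+s}\rceil$ intervals which are $v$ times shorter. Prescribe $Du=0$ at all their endpoints, together with $u(0)=0$ and $u(1)=1$.

On each interval consider the function $c-t$, where $c$ is the midpoint. Let $\phi_1$ be this function on the long interval and zero elsewhere. Let $\phi_2$ be the corresponding function on the short intervals. A function $F$ is the second derivative of an interpolant exactly when it has mean zero on each interval and $\int(\phi_1+\phi_2)F=1$.

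Taking $F$ odd about the midpoints shows that the infimum of $\|F\|_p$ is at most $1/\|\phi_j\|_q$ for $j=1,2$. Moreover $\|\phi_2\|_q/\|\phi_1\|_q\sim v^{s/q-1}$. An interpolant within the factor $C$ for both exponents would therefore satisfy

$$1\le\|\phi_2\|_{q_1}\|F\|_{p_1}+\|\phi_1\|_{q_2}\|F\|_{p_2}\le C\frac{\|\phi_2\|_{q_1}}{\|\phi_1\|_{q_1}}+C\frac{\|\phi_1\|_{q_2}}{\|\phi_2\|_{q_2}}.$$

The right side tends to zero as $v\to\infty$. ∎

Taking one of the exponents equal to 2, we see that for every $p\ne2$ the unweighted spline of [12] satisfies no bound of the form (4.3) with a constant depending only on $m$ and $p$.

## References

1. C. de Boor, How small can one make the derivatives of an interpolating function?, *J. Approximation Theory* **13** (1975), 105–116.
2. S. J. Dilworth, D. Kutzarova and M. I. Ostrovskii, Lipschitz-free spaces on finite metric spaces, *Canad. J. Math.* **72** (2020), 774–804.
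3. M. K. Drake, Approximate extension in Sobolev space, *Adv. Math.* (2023).
4. J. Favard, Sur l'interpolation, *J. Math. Pures Appl.* **19** (1940), 281–306.
5. C. Fefferman, A. Israel and G. K. Luli, Sobolev extension by linear operators, *J. Amer. Math. Soc.* **27** (2014), 69–145.
6. S. D. Fisher and J. W. Jerome, "Minimum Norm Extremals in Function Spaces," Lecture Notes in Mathematics 479, Springer, 1975.
7. K. Glover, R. F. Curtain and J. R. Partington, Realisation and approximation of linear infinite-dimensional systems with error bounds, *SIAM J. Control Optim.* **26** (1988), 863–898.
8. G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva and A. R. Sricharan, Electrical flows for polylogarithmic competitive oblivious routing, arXiv:2303.02491.
9. W. B. Johnson and L. Jones, Every $L_p$ operator is an $L_2$ operator, *Proc. Amer. Math. Soc.* **72** (1978), 309–312.
10. N. Kashyap, Matroid pathwidth and code trellis complexity, *SIAM J. Discrete Math.* **22** (2008), 256–272.
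11. K. Keryan and M. Passenbrunner, Orthoprojectors on perturbations of splines spaces, arXiv:2004.14365.
12. G. Kimeldorf and G. Wahba, Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33** (1971), 82–95.
13. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* **63** (1978), 207–212.
14. F. Nazarov, R. Oberlin and C. Thiele, A Calderón–Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain, *Math. Res. Lett.* **17** (2010), 529–545.
15. A. Schild, S. Rao and N. Srivastava, Localization of electrical flows, arXiv:1708.01632.
16. I. J. Schoenberg, On best approximations of linear operators, *Indag. Math.* **26** (1964), 155–163.
17. A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Math.* **187** (2001), 59–137.
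18. P. Shvartsman, Extension criteria for homogeneous Sobolev spaces of functions of one variable, *Rev. Mat. Iberoam.* **37** (2021), 361–414.
19. A. Sobczyk, Projections in Minkowski and Banach spaces, *Duke Math. J.* **8** (1941), 78–106.
20. M. Unser, A unifying representer theorem for inverse problems and machine learning, *Found. Comput. Math.* **21** (2021), 941–960.
21. R. Wang and Y. Xu, Representer theorems in Banach spaces: minimum norm interpolation, regularized learning and semi-discrete inverse problems, arXiv:2006.14101.
22. "Single electrical routing is an optimal oblivious routing," preprint, arXiv:2612.36280 (2026).
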